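\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Ordering Graph Neural Fractional Dynamics by Their Memory:\\ A Sharp Robustness Study}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when lowering the order of a graph neural fractional-order differential equation (FDE) model reduces its worst-case sensitivity to perturbations. For order $\beta$, Lipschitz constant $L$ and integration time $T$, this sensitivity is the Mittag-Leffler factor $E_\beta(LT^\beta)$. Kang et al.\ showed that the factor increases on $[\epsilon,1]$ if $L<1$ and $T$ is sufficiently large, by an argument that needs $T$ to be exponentially large in $1/\epsilon$. We prove that it is strictly unimodal on $(0,1]$ for all $L,T>0$. It increases on the whole interval if and only if $L<1$ and $T\ge T_1(L)$, where $T_1(L)$ solves an explicit scalar equation and lies between $1/(1-L)$ and $1+1/(1-L)$. We then extend the monotonicity to distributed-order models, in which the order is replaced by a probability measure. Their sensitivity is monotone under stochastic dominance of the measure if and only if $L<1$ and $T\ge T_2(L)$, for a second explicit threshold $T_2(L)>T_1(L)$.
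\end{abstract}

\section{Introduction}
Graph neural networks (GNNs) can be misled by small changes to node features or edges \cite{zugner}. One way to study this weakness is to treat depth as time and ask how a dynamical system propagates a perturbation. In graph neural ordinary differential equation (ODE) models such as GRAND \cite{grand}, the node features $\bX(t)$ on a graph with weight matrix $\bW$ obey
\begin{equation}
\frac{\mathrm d\bX(t)}{\mathrm dt}=\calF(\bW,\bX(t)),
\end{equation}
and the output is read at a time $T$. The FROND framework \cite{frond} adds memory by using a Caputo derivative:
\begin{equation}\label{eq:frond}
D_t^\beta\bX(t)=\calF(\bW,\bX(t)),\qquad 0<\beta\le1.
\end{equation}
Its successor DRAGON \cite{dragon} averages the left-hand side over a learnable distribution of orders.

When $\calF(\bW,\cdot)$ is $L$-Lipschitz, the response of \eqref{eq:frond} to feature and topology perturbations is controlled by
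\begin{equation}\label{eq:f}
f(\beta)=E_\beta(LT^\beta),
\end{equation}
where $E_\beta$ is the Mittag-Leffler function. The main theorem of Kang et al.\ \cite[Theorem~3]{kang} states that, for each $\epsilon>0$, $f$ is increasing on $[\epsilon,1]$ provided that $L<1$ and $T$ is sufficiently large. No value of $T$ is given. The proof uses a contour representation that requires $LT^\beta>1$ throughout $[\epsilon,1]$, and hence $T>L^{-1/\epsilon}$. For $L=1/2$ and $\epsilon=0.1$ this means $T>1024$, while the plot illustrating the theorem uses $T=10$. The theorem also leaves open what happens at short times, near $\beta=0$, and for mixtures of orders.

This paper answers these questions. Our contributions are the following:
\begin{itemize}
\item We show, for all $L,T>0$, that every critical point of $f$ in $(0,1]$ is a nondegenerate maximum. This determines the shape of $f$ for every choice of parameters.
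\item We obtain a necessary and sufficient condition for $f$ to be increasing. \emph{The exact threshold for $T$ does not depend on $\epsilon$}, and it is less than $1+1/(1-L)$. In the example above, $T=3$ suffices on all of $(0,1]$.
\item We prove a monotonicity theorem for arbitrary distributions of orders on $(0,1]$, again with the exact threshold.
\end{itemize}

\section{Related Work}
\subsection{Robustness of Continuous GNNs}
The stability of graph neural diffusion under topology changes is studied in \cite{song}. The closest work to ours is \cite{kang}, which combines the perturbation estimates of \cite[Theorems~6.20 and~6.21]{diethelm} with the large-time monotonicity described above. Such estimates are instances of the fractional Gr\"onwall inequality \cite{ye}. The operators used in DRAGON \cite{dragon} can be analyzed through complete Bernstein functions, following Kochubei \cite{kochubei}. Kochubei and Kondratiev \cite{kk} study the large-time growth of the associated linear equation for a fixed memory kernel. We use the same function theory to compare different kernels at a fixed finite time.

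\subsection{The Mittag-Leffler Function and Its Order}
Ferreira and Simon \cite{fs} prove that $\beta\mapsto E_\beta(T^\beta)$ decreases on $(0,2)$ for every $T>0$. This is the case $L=1$ of \eqref{eq:f}. Since $f(\beta)=E_\beta((L^{1/\beta}T)^\beta)$, it implies that $f$ decreases for $L>1$ as well, so that part of our classification is already known. For negative arguments, Ashurov and Sulaymonov \cite{as} prove monotonicity of $E_\beta(-T^\beta)$ on $[\epsilon,1]$ at small times. Li \cite{li} gives expansions with remainder as $\beta\to0$. Gerhold and Simon \cite{gs} establish log-concavity of $E_\beta(T^\beta)$ in the time variable. None of these results determines the shape of $f$ when $0<L<1$.

Our main tool is a discrete form of the Brascamp--Lieb variance inequality \cite{bl}. Inequalities of this kind are known; see \cite{klaassen,johnson,chenwang}. We include the short proof, based on Hoeffding's covariance identity, of the form we need. The new step is to apply it to two distributions built from the Mittag-Leffler series and to combine the two bounds term by term.

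\section{Preliminaries}
\subsection{Notation}
The graph has $N$ nodes and weight matrix $\bW\in\mathbb R^{N\times N}$. Features lie in $\mathbb R^{N\times d}$, equipped with any norm. We write $\widehat g$ for the Laplace transform and $*$ for convolution on $[0,\infty)$. The digamma function is $\psi=\Gamma'/\Gamma$, and $\gamma=-\psi(1)$ is Euler's constant. We use the standard bounds $\ln(x-1)<\psi(x)<\ln x$ for $x>1$, and
\begin{equation}\label{eq:trigamma}
\psi'(1+x)=\sum_{n\ge1}\frac1{(n+x)^2}<\sum_{n\ge1}\frac1{(n+x)^2-\frac14}=\frac1{x+\frac12},\qquad x\ge0.
\end{equation}
Both thresholds will be expressed through
\begin{equation}\label{eq:H}
H(z)=\int_z^\infty\frac{1-e^{-y}}{y^2}\ud y,\qquad z>0,
\end{equation}
which decreases strictly from $+\infty$ to $0$.

\subsection{Fractional-Order Differential Equations}
For $0<\beta<1$ the Caputo derivative is $D_t^\beta g(t)=\Gamma(1-\beta)^{-1}\int_0^t(t-r)^{-\beta}g'(r)\ud r$, and $D_t^1g=g'$.

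\begin{Definition}[Mittag-Leffler function]
For $\beta>0$, set $E_\beta(z)=\sum_{k\ge0}z^k/\Gamma(1+\beta k)$.
\end{Definition}

The function $t\mapsto E_\beta(Lt^\beta)$ has Laplace transform $s^{\beta-1}/(s^\beta-L)$. By Stirling's formula, the series for $f$ and its termwise derivatives converge locally uniformly in $\beta>0$. Thus $f$ is smooth and may be differentiated term by term.

\subsection{Distributed Orders}
Let $\mathcal P$ be the set of probability measures on $(0,1]$. For $\mu\in\mathcal P$, the operator $\int D_t^\beta\,\mu(\mathrm d\beta)$ has Laplace symbol
\[
\Phi_\mu(s)=\int s^\beta\,\mu(\mathrm d\beta),
\]
which increases strictly from $0$ to $\infty$ on $[0,\infty)$. We write $\mu\preceq\nu$ if $\mu((\alpha,1])\le\nu((\alpha,1])$ for all $\alpha\in(0,1)$. This is the usual stochastic order. For point masses, $\delta_\alpha\preceq\delta_\beta$ means $\alpha\le\beta$.

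We need one classical fact \cite[Theorems~6.2 and~7.3]{ssv}. Suppose that $g$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$ with a finite limit at $0$, and has nonnegative imaginary part in the upper half-plane. Then $1/g(s)=b+\int_{[0,\infty)}(s+y)^{-1}\sigma(\mathrm dy)$ for a constant $b\ge0$ and a positive measure $\sigma$.

If $L,c\ge0$ and $\Phi_\mu(c)\ge L$, this applies to $g(s)=\Phi_\mu(s+c)-L$, and $b=0$ because $g(s)\to\infty$. We obtain a positive, locally integrable kernel
\begin{equation}\label{eq:R}
R_{\mu,L}(t)=\int_{(-\infty,c]}e^{at}\rho_{\mu,L}(\mathrm da),\qquad
\widehat R_{\mu,L}(s)=\frac1{\Phi_\mu(s)-L}\quad(s>c),
\end{equation}
where $\rho_{\mu,L}$ is a nonzero positive measure. For $L\le1$ we may take $c=L$, since $L^\beta\ge L$.

\begin{Definition}[Gain]
For $\mu\in\mathcal P$ and $L>0$, the gain at time $T$ is
\[
G_\mu(T)=1+L\int_0^TR_{\mu,L}(t)\ud t.
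\]
\end{Definition}

Comparing Laplace transforms shows that $G_{\delta_\beta}(T)=f(\beta)$.

\section{Methodology}
We first identify the gain as the exact worst-case sensitivity of the model and then study its dependence on the order. There are four theorems:
\begin{itemize}
\item Theorem~\ref{thm:pert} is the standard Gr\"onwall estimate, stated with its optimal constants.
\item Theorem~\ref{thm:crit} shows that every critical point of $f$ is a nondegenerate maximum.
\item Theorem~\ref{thm:main} gives the shape of $f$ for all $L,T>0$. It is the sharp form of \cite[Theorem~3]{kang}.
\item Theorem~\ref{thm:dist} gives the sharp monotonicity statement for distributed orders.
\end{itemize}

\subsection{Graph Neural FDE Framework}
For $\mu\in\mathcal P$, consider the model $\int D_t^\beta\bX(t)\,\mu(\mathrm d\beta)=\calF(\bW,\bX(t))$ with $\bX(0)=\bX_0$. By a solution we mean a continuous solution of the integral form
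\begin{equation}\label{eq:volterra}
\bX(t)=\bX_0+\int_0^t\kappa_\mu(t-r)\,\calF(\bW,\bX(r))\ud r,\qquad\kappa_\mu=R_{\mu,0}.
\end{equation}
For $\mu=\delta_\beta$ we have $\kappa_\mu(t)=t^{\beta-1}/\Gamma(\beta)$, and \eqref{eq:volterra} is the usual integral form of \eqref{eq:frond}.

\begin{Theorem}[cf.\ \cite{diethelm,ye}]\label{thm:pert}
Let $\calF(\bW,\cdot)$ be $L$-Lipschitz with $L>0$. Let $\bX$ and $\tilde\bX$ solve \eqref{eq:volterra} on $[0,T]$ with data $(\bW,\bX_0)$ and $(\tilde\bW,\tilde\bX_0)$. Suppose that $\|\tilde\bX_0-\bX_0\|\le\varepsilon_1$ and that $\|\calF(\tilde\bW,\tilde\bX(t))-\calF(\bW,\tilde\bX(t))\|\le\varepsilon_2$ on $[0,T]$. Then
\begin{equation}\label{eq:pert}
\|\tilde\bX(T)-\bX(T)\|\le\varepsilon_1G_\mu(T)+\varepsilon_2\,\frac{G_\mu(T)-1}{L}.
\end{equation}
There is an affine model for which equality holds for all $\mu$ and $T$.
\end{Theorem}
\begin{proof}
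The proof is in Appendix~\ref{app:pert}.
\end{proof}

\begin{Remark}
Since \eqref{eq:pert} is attained, comparing gains is the same as comparing worst-case output perturbations over the class of $L$-Lipschitz models. This holds for feature attacks, for topology attacks, and for both together.
\end{Remark}

\subsection{Robustness of FROND under Perturbation}
\begin{Theorem}\label{thm:crit}
Let $L,T>0$ and $\beta\in(0,1]$. If $f'(\beta)=0$, then
\[
f''(\beta)\le-\frac{LT^\beta}{\Gamma(1+\beta)}\,\psi'(1+\beta)<0.
\]
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:crit}.
\end{proof}

\begin{Remark}
It follows that the inverse Mittag-Leffler function is strictly log-convex in its order on $(0,1]$. Indeed, fix $C>1$ and define $y(\beta)$ by $E_\beta(e^{y(\beta)})=C$. Given $\beta_0$, choose $L$ and $T$ so that the line $\ln L+\beta\ln T$ is tangent to $y$ at $\beta_0$. Implicit differentiation gives $f'=0$ and $f''=-e^yE_{\beta_0}'(e^y)\,y''$ at $\beta_0$. Hence $y''(\beta_0)>0$.
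\end{Remark}

For $0<L<1$, define $T_1(L)$ as the unique solution $T$ of
\begin{equation}\label{eq:T1}
H(LT)=\ln(1/L).
\end{equation}

\begin{Theorem}\label{thm:main}
Let $L,T>0$ and $f(\beta)=E_\beta(LT^\beta)$.
\begin{enumerate}
\item[(i)] If $L<1$ and $T\ge T_1(L)$, then $f$ is strictly increasing on $(0,1]$.
\item[(ii)] If $L<1$ and $e^{-\gamma}<T<T_1(L)$, there is $\beta^*\in(0,1)$ such that $f$ is strictly increasing on $(0,\beta^*]$ and strictly decreasing on $[\beta^*,1]$.
\item[(iii)] If $L\ge1$ or $T\le e^{-\gamma}$, then $f$ is strictly decreasing on $(0,1]$.
\end{enumerate}
In particular, for every $\epsilon\in(0,1)$, $f$ is nondecreasing on $[\epsilon,1]$ if and only if $L<1$ and $T\ge T_1(L)$. The threshold satisfies
\begin{equation}\label{eq:T1bounds}
\frac1{1-L}<T_1(L)<1+\frac1{1-L}.
\end{equation}
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

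\begin{Corollary}\label{cor}
Let $L,T>0$.
\begin{enumerate}
\item[(a)] Every $\beta\in(0,1)$ has a smaller gain than the ODE model if and only if $L<1$ and $T\ge T_1(L)$.
\item[(b)] Some $\beta\in(0,1)$ has a smaller gain than the ODE model if and only if $L<1$ and $e^{LT}>1/(1-L)$.
\item[(c)] On any closed interval of orders contained in $(0,1]$, the gain is minimized only at endpoints.
\end{enumerate}
\end{Corollary}
\begin{proof}
Parts (a) and (c), and part (b) for $L\ge1$, can be read off from Theorem~\ref{thm:main}. For $L<1$, the theorem gives $f(\beta)>\min\{f(0+),f(1)\}$ on $(0,1)$. Here $f(1)=e^{LT}$, and $f(0+)=1/(1-L)$ by \eqref{eq:zero} below. This proves (b).
\end{proof}

\subsection{Robustness of Distributed-Order Models}
The gain is a nonlinear function of $\mu$, so Theorem~\ref{thm:main} does not extend to mixtures by averaging. In fact the threshold changes. For $0<L<1$, define $T_2(L)$ as the solution $T>0$ of
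\begin{equation}\label{eq:T2}
\int_0^{LT}ye^y\bigl[\ln(1/L)-H(y)\bigr]\ud y=0.
\end{equation}
The integrand changes sign once, from negative to positive at $y=LT_1(L)$, and tends to infinity. Hence $T_2(L)$ exists, is unique, and exceeds $T_1(L)$.

\begin{Theorem}\label{thm:dist}
For $L,T>0$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $L<1$ and $T\ge T_2(L)$.
\item[(ii)] $G_\mu(T)<G_\nu(T)$ for all distinct $\mu,\nu\in\mathcal P$ with $\mu\preceq\nu$.
\item[(iii)] $G_\mu(T)\le G_\nu(T)$ for all two-point measures $\mu,\nu\in\mathcal P$ with $\mu\preceq\nu$.
\end{enumerate}
The threshold satisfies
\begin{equation}\label{eq:T2bounds}
T_1(L)<T_2(L)<\min\Bigl\{\frac3{1-L},\ 4+\frac1{1-L}\Bigr\}.
\end{equation}
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:dist}.
\end{proof}

\begin{Remark}
Once $T\ge T_2(L)$, moving any part of the order distribution downward strictly reduces the worst-case perturbation. For $T_1(L)\le T<T_2(L)$, this rule holds among single orders but fails for some mixtures of two orders. Both thresholds equal $1/(1-L)+O(1)$.
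\end{Remark}

\section{Quantitative Comparison}
Table~\ref{tab} compares \eqref{eq:T1bounds} and \eqref{eq:T2bounds} with one of the conditions used in the proof in \cite{kang}. At $T=10$, the value plotted there, $f$ increases on $(0,1]$ for every $L\le8/9$ and for no $L\ge9/10$. At the same $T$, monotonicity over all order distributions holds for every $L\le5/6$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$L$ & Needed by the proof in \cite{kang}, $\epsilon=0.1$ & Sufficient on $(0,1]$ & Sufficient on $\mathcal P$\\
\midrule
$0.1$ & $T>10^{10}$ & $T\ge2.12$ & $T\ge3.34$\\
$0.2$ & $T>5^{10}$ & $T\ge2.25$ & $T\ge3.75$\\
$0.5$ & $T>1024$ & $T\ge3$ & $T\ge6$\\
\bottomrule
\end{tabular}
\caption{Conditions on the integration time for monotonicity of the gain.}\label{tab}
\end{table}

These statements concern the continuous-time model and the worst case over a Lipschitz class. A particular trained network, especially a dissipative one, may be far less sensitive than its gain allows. We report no experiments and make no claim about test accuracy.

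\section{Conclusion}
The worst-case sensitivity of a graph neural FDE model is a strictly unimodal function of its order. Its monotonicity on $(0,1]$ is therefore decided by the derivative at the ODE endpoint $\beta=1$, which can be computed in closed form. This replaces the large-time hypothesis of \cite{kang} by a necessary and sufficient condition. The same principle holds for distributed-order models, with a threshold that is strictly larger but exceeds the first by less than $4$.

\appendix
\section*{Supplementary Material}
The appendices contain the proofs, in the following order:
\begin{enumerate}
\item Appendix~\ref{app:pert} proves the perturbation bound.
\item Appendix~\ref{app:crit} proves the estimate at critical points.
\item Appendix~\ref{app:main} derives the classification for single orders.
\item Appendix~\ref{app:dist} treats distributed orders.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:pert}}\label{app:pert}
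Write $\kappa=\kappa_\mu$. Expanding $1/(\Phi_\mu-L)$ in powers of $1/\Phi_\mu$ and using uniqueness of Laplace transforms gives $R_{\mu,L}=\sum_{j\ge1}L^{j-1}\kappa^{*j}$ almost everywhere. Therefore
\begin{equation}\label{eq:neumann}
G_\mu=1+\sum_{j\ge1}L^j\,\kappa^{*j}*1=1+L\,\kappa*G_\mu.
\end{equation}
Put $y(t)=\|\tilde\bX(t)-\bX(t)\|+\varepsilon_2/L$ and $y_0=\varepsilon_1+\varepsilon_2/L$. Subtracting the two integral equations gives $y\le y_0+L\kappa*y$. After $n$ iterations, the remainder at time $T$ is at most $L^n(\kappa^{*n}*1)(T)\max_{[0,T]}y$. This tends to zero because the series in \eqref{eq:neumann} converges. Hence $y(T)\le y_0G_\mu(T)$, which is \eqref{eq:pert}.

For equality, fix $\mathbf B$ with $\|\mathbf B\|=1$. Take $\calF(\bW,\bX)=L\bX+\bW\mathbf B$, $\tilde\bW=\bW+\varepsilon_2\mathbf I$ and $\tilde\bX_0=\bX_0+\varepsilon_1\mathbf B$. By \eqref{eq:neumann}, $\tilde\bX-\bX=(y_0G_\mu-\varepsilon_2/L)\mathbf B$. \qed

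\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
We start with the variance inequality. For a sequence $h$, write $\Delta h_k=h_{k+1}-h_k$.

\begin{Lemma}\label{lem:bl}
Let $(p_k)_{k\ge1}$ be a positive probability mass function, and set $p_0=0$. Suppose that $r_k=p_{k-1}p_{k+1}/p_k^2<1$ for all $k\ge1$. Then every nondecreasing square-integrable sequence $h$ satisfies
\[
\Var_p(h)\le\sum_{k\ge1}p_{k+1}\frac{(\Delta h_k)^2}{1-r_k}.
\]
\end{Lemma}
\begin{proof}
Let $K,K'$ be independent with law $p$, and put $c_{jk}=\Cov(\mathbf 1_{K>j},\mathbf 1_{K>k})\ge0$. For nondecreasing $g,h$ whose covariance exists, insert $g_K-g_{K'}=\sum_j\Delta g_j(\mathbf 1_{K>j}-\mathbf 1_{K'>j})$, and the same expansion of $h$, into $\frac12\E[(g_K-g_{K'})(h_K-h_{K'})]$. All resulting terms are nonnegative, and we obtain Hoeffding's identity
\[
\Cov_p(g,h)=\sum_{j,k\ge1}c_{jk}\,\Delta g_j\,\Delta h_k.
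\]
Let $d_k=p_{k-1}/p_k$. Then $\E d_K=1$ and $\Delta d_k=(1-r_k)p_k/p_{k+1}>0$. Hence
\[
\sum_jc_{jk}\Delta d_j=\Cov(d_K,\mathbf 1_{K>k})=\sum_{j>k}(p_{j-1}-p_j)=p_k.
\]
With $w_k=\Delta h_k/\Delta d_k$, the inequality $w_jw_k\le(w_j^2+w_k^2)/2$ and the symmetry of $c_{jk}$ give
\[
\Var_p(h)=\sum_{j,k}c_{jk}\Delta d_j\Delta d_k\,w_jw_k
\le\sum_kp_k\Delta d_k\,w_k^2
=\sum_kp_{k+1}\frac{(\Delta h_k)^2}{1-r_k}.\qedhere
\]
\end{proof}

Fix $\beta\in(0,1]$. For $k\ge1$, put $x_k=\beta k$ and $\theta_k=1-k^{-2}=1-\beta^2/x_k^2$. By Euler's product for $\Gamma$,
\begin{equation}\label{eq:r}
r_k:=\frac{\Gamma(x_k)^2}{\Gamma(x_k-\beta)\Gamma(x_k+\beta)}
=\prod_{n\ge0}\Bigl(1-\frac{\beta^2}{(x_k+n)^2}\Bigr)\in[0,1),
\end{equation}
with the convention $1/\Gamma(0)=0$. Define
\[
u_k=\frac{1-r_k}{\beta^2},\qquad v_k=\frac{1-\theta_kr_k}{\beta^2}=\frac1{x_k^2}+\theta_ku_k.
\]

\begin{Lemma}\label{lem:curv}
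For all $k\ge1$,
\[
\frac1{u_k}\le x_k\qquad\text{and}\qquad\frac1{v_k}+\frac1{x_{k+1}u_k}\le x_k+\frac12.
\]
\end{Lemma}
\begin{proof}
Write $x=x_k\in(0,k]$ and $\theta=\theta_k$, so that $x_{k+1}=x(k+1)/k$. Since $4k^2-2\ge k+1$,
\begin{equation}\label{eq:one}
\frac1{1+\theta}-\frac1{k+1}=\frac12+\frac1{4k^2-2}-\frac1{k+1}\le\frac12.
\end{equation}

Suppose first that $x\le1$. Keeping only the factor $n=0$ in \eqref{eq:r} gives $r_k\le\theta$. Thus $u_k\ge x^{-2}\ge x^{-1}$ and $v_k\ge(1+\theta)x^{-2}$. By \eqref{eq:one},
\[
\frac1{v_k}+\frac1{x_{k+1}u_k}-x\le\frac{x^2}{1+\theta}-\frac x{k+1}
\le x\Bigl(\frac1{1+\theta}-\frac1{k+1}\Bigr)\le\frac12.
\]

Now suppose that $1\le x\le k$. The function $y\mapsto\prod_{n\ge0}(1-y/(x+n)^2)$ is convex on $[0,1]$, being a limit of products of nonnegative decreasing affine functions. It equals $1$ at $y=0$ and telescopes to $1-1/x$ at $y=1$. Hence $r_k\le1-\beta^2/x$. This gives $u_k\ge1/x$ and $v_k\ge(1+\theta x)/x^2$, so
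\[
\frac1{v_k}+\frac1{x_{k+1}u_k}-x\le\frac{x^2}{1+\theta x}-x+\frac k{k+1}.
\]
For fixed $k$, the right-hand side has second derivative $2/(1+\theta x)^3>0$ in $x$. It therefore suffices to bound it at $x=1$ and $x=k$. At $x=1$ this is \eqref{eq:one}. At $x=k$ its value is
\[
\frac k{k+1}-\frac{k^2-k}{k^2+k-1}\le\frac k{k+1}-\frac{k-1}{k+1}\le\frac12.\qedhere
\]
\end{proof}

We now prove the theorem. For $k\ge1$, set
\[
a_k=\frac{L^kT^{x_k}}{\Gamma(1+x_k)},\qquad h_k=\psi(1+x_k).
\]
Termwise differentiation gives
\begin{equation}\label{eq:derivs}
f'(\beta)=\sum_{k\ge1}ka_k(\ln T-h_k),\qquad
f''(\beta)=\sum_{k\ge1}k^2a_k\bigl[(\ln T-h_k)^2-\psi'(1+x_k)\bigr].
\end{equation}
Let $Z=\sum_kka_k$, and define
\[
p_k=\frac{ka_k}Z,\qquad m=\E_px=\sum_kx_kp_k,\qquad q_k=\frac{x_kp_k}m.
\]
Both $p$ and $q$ are probability mass functions with moments of all orders. Since $p_k$ is proportional to $(LT^\beta)^k/\Gamma(x_k)$, the ratios in Lemma~\ref{lem:bl} are the numbers $r_k$ of \eqref{eq:r} for $p$, and $\theta_kr_k$ for $q$.

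Assume $f'(\beta)=0$, that is, $\ln T=\E_ph$. We have $\E_qh-\E_ph=\Cov_p(x,h)/m$, so
\begin{align}
\frac\beta Zf''(\beta)
&=m\,\E_q\bigl[(h-\E_ph)^2\bigr]-\E_p\bigl[x\psi'(1+x)\bigr]\notag\\
&=m\Var_q(h)+\frac{\Cov_p(x,h)^2}m-\E_p\bigl[x\psi'(1+x)\bigr].\label{eq:split}
\end{align}

\noindent\textbf{The Variance Term:} Lemma~\ref{lem:bl}, applied to $q$, gives
\begin{equation}\label{eq:first}
m\Var_q(h)\le\sum_{k\ge1}x_{k+1}p_{k+1}\frac{(\Delta h_k)^2}{\beta^2v_k}.
\end{equation}

\noindent\textbf{The Covariance Term:} By Lemmas~\ref{lem:bl} and~\ref{lem:curv},
\[
\Var_p(x)\le\sum_{k\ge1}\frac{p_{k+1}}{u_k}\le\sum_{k\ge1}p_{k+1}x_k\le m.
\]
The Cauchy--Schwarz inequality and one more use of Lemma~\ref{lem:bl} now give
\begin{equation}\label{eq:second}
\frac{\Cov_p(x,h)^2}m\le\Var_p(h)\le\sum_{k\ge1}p_{k+1}\frac{(\Delta h_k)^2}{\beta^2u_k}.
\end{equation}

\noindent\textbf{Combining the Terms:} The series for $\psi$ gives $\Delta h_k=\beta\sum_{n\ge1}(n+x_k)^{-1}(n+x_{k+1})^{-1}$. By Cauchy--Schwarz and \eqref{eq:trigamma},
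\[
\frac{(\Delta h_k)^2}{\beta^2}\le\psi'(1+x_k)\,\psi'(1+x_{k+1})\le\frac{\psi'(1+x_{k+1})}{x_k+\frac12}.
\]
Adding \eqref{eq:first} and \eqref{eq:second} and applying Lemma~\ref{lem:curv}, we obtain
\begin{align*}
m\Var_q(h)+\frac{\Cov_p(x,h)^2}m
&\le\sum_{k\ge1}x_{k+1}p_{k+1}\frac{\psi'(1+x_{k+1})}{x_k+\frac12}\Bigl(\frac1{v_k}+\frac1{x_{k+1}u_k}\Bigr)\\
&\le\sum_{k\ge2}x_kp_k\,\psi'(1+x_k).
\end{align*}
The last sum is $\E_p[x\psi'(1+x)]$ without its first term $\beta p_1\psi'(1+\beta)$. By \eqref{eq:split}, $f''(\beta)\le-Zp_1\psi'(1+\beta)=-a_1\psi'(1+\beta)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Theorem~\ref{thm:crit} implies that, for $\beta_0\in(0,1]$,
\begin{equation}\label{eq:prop}
f'(\beta_0)\ge0\quad\Longrightarrow\quad f'>0\ \text{ on }(0,\beta_0).
\end{equation}
Indeed, $f'$ is positive immediately to the left of $\beta_0$, by continuity if $f'(\beta_0)>0$ and by Theorem~\ref{thm:crit} otherwise. If $f'$ had a zero in $(0,\beta_0)$, the largest such zero $\beta_1$ would satisfy $f''(\beta_1)\ge0$, contrary to Theorem~\ref{thm:crit}.

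\medskip
\noindent\textbf{The Endpoint $\beta=1$:} Let $z=LT$, and let $J$ be a Poisson variable with mean $z$. By \eqref{eq:derivs}, $f'(1)=ze^z[\ln T-\E\psi(J+2)]$. Moreover,
\[
\frac{\mathrm d}{\mathrm dz}\E\psi(J+2)=\E\bigl[\psi(J+3)-\psi(J+2)\bigr]=\E\frac1{J+2}=\frac1z-\frac{1-e^{-z}}{z^2}.
\]
So $\E\psi(J+2)-\ln z-H(z)$ is constant. Jensen's inequality gives
\[
\ln z\le-\ln\E\frac1{J+1}\le\E\ln(J+1)\le\E\psi(J+2)\le\ln(z+2),
\]
and letting $z\to\infty$ shows that the constant is zero. Thus, for all $L,T>0$,
\begin{equation}\label{eq:fone}
f'(1)=\sum_{k\ge1}\frac{(LT)^k}{(k-1)!}\bigl[\ln T-\psi(k+1)\bigr]=LTe^{LT}\bigl[\ln(1/L)-H(LT)\bigr].
\end{equation}
For $L<1$, this has the sign of $T-T_1(L)$.

\medskip
\noindent\textbf{The Endpoint $\beta=0$:} Let $L<1$. For small $\beta$, $LT^\beta$ is bounded by a constant less than $1$. Also $1/\Gamma$ is bounded on $[1,\infty)$, and $|\psi(1+\beta k)|\le k$. Dominated convergence gives
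\begin{equation}\label{eq:zero}
f(0+)=\frac1{1-L},\qquad f'(0+)=\frac{L(\ln T+\gamma)}{(1-L)^2}.
\end{equation}
If $L\ge1$, Fatou's lemma gives $f(0+)=+\infty$.

\medskip
\noindent\textbf{The Three Regimes:} In case (i), $f'(1)\ge0$, and \eqref{eq:prop} applies with $\beta_0=1$.

In case (ii), $f'(0+)>0>f'(1)$, so $f'$ has a zero $\beta^*\in(0,1)$. By \eqref{eq:prop}, $f'>0$ on $(0,\beta^*)$. Also $f'<0$ on $(\beta^*,1]$, since otherwise \eqref{eq:prop} would give $f'(\beta^*)>0$.

In case (iii), if $T\le e^{-\gamma}$ then every term of $f'$ in \eqref{eq:derivs} is negative, because $h_k>-\gamma$. If $L\ge1$ and $f'(\beta_0)\ge0$ for some $\beta_0\in(0,1]$, then $f$ increases on $(0,\beta_0)$, which contradicts $f(0+)=+\infty$.

In cases (ii) and (iii) we have $f'(1)<0$, so $f$ is not nondecreasing on any interval $[\epsilon,1]$.

\medskip
\noindent\textbf{Bounds on the Threshold:} The inequality $1-e^{-y}>y/(1+y)$ gives $H(z)>\ln(1+1/z)$. Substituting in \eqref{eq:T1} yields $T_1(L)>1/(1-L)$.

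For the upper bound, put $\eta=1-L$. The time $T=1+1/\eta$ corresponds to $z=LT=(1-\eta^2)/\eta$. We must show that $\varphi(\eta)=-\ln(1-\eta)-H(z)$ is positive on $(0,1)$. We have $\varphi(0+)=0$ and
\[
(1-\eta^2)^2\varphi'(\eta)=(1+\eta)(1-\eta^2)-(1+\eta^2)(1-e^{-z}).
\]
If $\eta^2+2\eta\le1$, the bound $1-e^{-z}<1$ shows that the right-hand side exceeds $\eta(1-2\eta-\eta^2)\ge0$. Otherwise we use $\tanh(z/2)<z/2$, in the form
\[
1-e^{-z}<\frac{2z}{2+z}=\frac{2(1-\eta^2)}{1+2\eta-\eta^2}.
\]
The right-hand side then exceeds
\[
\frac{(1-\eta^2)(1-\eta)(\eta^2+2\eta-1)}{1+2\eta-\eta^2}>0.
\]
So $\varphi'>0$ on $(0,1)$, and \eqref{eq:T1bounds} follows. \qed

\section{Proof of Theorem~\ref{thm:dist}}\label{app:dist}
Write $e_a(t)=e^{at}$ and $A_{a,b,c}=e_a*e_b*e_c$. We will compare every pair of order distributions with a single extremal kernel,
\[
A_*=A_{L,L,0},\qquad\widehat A_*(s)=\frac1{s(s-L)^2}=\sum_{k\ge2}(k-1)L^{k-2}s^{-k-1}.
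\]
The comparison rests on the classical fact that convolution with a log-concave function preserves the likelihood ratio order \cite{ss}. We prove the case we need.

\begin{Lemma}\label{lem:lr}
If $a,b\le L$ and $c<0$, then $A_{a,b,c}/A_*$ is strictly decreasing on $(0,\infty)$.
\end{Lemma}
\begin{proof}
It suffices to show that, for all real $a,b,c$, each partial derivative of $\ln A_{a,b,c}(t)$ with respect to an exponent is strictly increasing in $t$. The lemma then follows by raising the exponents to $(L,L,0)$ one at a time. By symmetry we need only consider $\partial_c$.

Let $B=e_a*e_b$, extended by zero to $t\le0$. For $t>0$ it equals $te^{at}$ or $(e^{at}-e^{bt})/(a-b)$, so it is log-concave. Now $\partial_c\ln A_{a,b,c}(t)$ is the mean of the probability density proportional to $e^{cr}B(t-r)$ on $r>0$. For $t<t'$, the ratio $B(t-r)/B(t'-r)$ is nonincreasing in $r\in(0,t')$ by log-concavity. It is not constant, as it vanishes for $r\ge t$. Reweighting a density by such a function strictly lowers its mean, so the mean at $t$ is smaller than the mean at $t'$.
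\end{proof}

\noindent\textbf{The Extremal Function:} For any $L>0$, define
\begin{equation}\label{eq:U}
U(t)=\sum_{k\ge2}(k-1)L^{k-2}\,\frac{t^k}{k!}\bigl[\ln t-\psi(k+1)\bigr].
\end{equation}
The Laplace transform of $t^k[\ln t-\psi(k+1)]/k!$ is $-s^{-k-1}\ln s$. Hence $\widehat U(s)=-\widehat A_*(s)\ln s$ for $s>L$. Differentiating \eqref{eq:U} and using \eqref{eq:fone} gives $U'(t)=te^{Lt}[\ln(1/L)-H(Lt)]$. Since $U(0+)=0$,
\begin{equation}\label{eq:Uint}
U(T)=L^{-2}\int_0^{LT}ye^y\bigl[\ln(1/L)-H(y)\bigr]\ud y.
\end{equation}
Therefore $U(T)\ge0$ if and only if $L<1$ and $T\ge T_2(L)$.

\medskip
\noindent\textbf{Proof that (i) Implies (ii):} Let $L<1$, $\mu\preceq\nu$ and $\mu\ne\nu$. The function $\omega(\alpha)=\nu((\alpha,1])-\mu((\alpha,1])$ is nonnegative, and by right continuity it is positive on some interval. Put
\[
w(t)=\int_0^1\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\,\omega(\alpha)\ud\alpha,\qquad
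\widehat w(s)=\int_0^1s^{\alpha-1}\omega(\alpha)\ud\alpha.
\]
From $s^\beta=1+\ln s\int_0^\beta s^\alpha\ud\alpha$ we get $\Phi_\nu(s)-\Phi_\mu(s)=s\,\widehat w(s)\ln s$. Define
\[
V=\frac{G_\nu-G_\mu}L,\qquad A=R_{\mu,L}*R_{\nu,L}*w,\qquad\lambda(t)=\ln t+\gamma.
\]
The function $V$ is continuous and $A$ is locally integrable. For $s>L$,
\[
\widehat V(s)=\frac{\Phi_\mu(s)-\Phi_\nu(s)}{s\,(\Phi_\mu(s)-L)(\Phi_\nu(s)-L)}=-\widehat A(s)\ln s.
\]
Since $\widehat\lambda(s)=-s^{-1}\ln s$, uniqueness of Laplace transforms gives
\begin{equation}\label{eq:conv}
\int_0^tV=(\lambda*A)(t)\quad\text{for almost every }t,\qquad
\int_0^tU=(\lambda*A_*)(t)\quad\text{for every }t.
\end{equation}

By \eqref{eq:R}, the kernels $R_{\mu,L}$ and $R_{\nu,L}$ are nonzero positive mixtures of the $e_a$ with $a\le L$. The formula $t^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty e^{-yt}y^{\alpha-1}\ud y$ shows that $w$ is a nonzero positive mixture of the $e_c$ with $c<0$. By Tonelli's theorem, $\chi=A/A_*$ is then a nonzero positive mixture of the continuous, strictly decreasing ratios in Lemma~\ref{lem:lr}. It is finite almost everywhere and nonincreasing, hence finite on $(0,\infty)$. It is therefore strictly decreasing, and it is continuous by dominated convergence. So we may write $\chi(r)=\pi((r,\infty])$ for a positive measure $\pi$ on $(0,\infty]$ that charges every open subinterval of $(0,\infty)$.

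For each $t>0$ we have $(|\lambda|*A)(t)<\infty$, because $A$ is integrable on $(0,t/2]$ and bounded on $[t/2,t]$. Fubini's theorem gives
\begin{equation}\label{eq:layer}
(\lambda*A)(t)=\int_{(0,\infty]}P_y(t)\,\pi(\mathrm dy),\qquad
P_y(t)=\int_0^{\min\{t,y\}}\lambda(t-r)A_*(r)\ud r.
\end{equation}
For $t\le y$, \eqref{eq:conv} gives $P_y(t)=\int_0^tU$. For $y\le t<t'$,
\[
P_y(t')-P_y(t)=\int_0^y\ln\frac{t'-r}{t-r}\,A_*(r)\ud r\ge\ln\frac{t'}t\int_0^yA_*(r)\ud r.
\]
Write $T_2=T_2(L)$. Since $U\ge0$ on $[T_2,\infty)$, these two facts show that every $P_y$ is nondecreasing on $[T_2,\infty)$. We take increments in \eqref{eq:layer} and keep only the contribution of $y\le T_2$. With \eqref{eq:conv}, this yields
\[
\int_t^{t'}V\ge C\ln\frac{t'}t,\qquad C=\int_{(0,T_2]}\int_0^yA_*(r)\ud r\,\pi(\mathrm dy)>0,
\]
for almost all $t'>t\ge T_2$, and then for all such $t,t'$ by continuity. Dividing by $t'-t$ and letting $t'\downarrow t$ gives $V(t)\ge C/t>0$ for every $t\ge T_2$. This is (ii), which clearly implies (iii).

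\medskip
\noindent\textbf{Proof that (iii) Implies (i):} Let $L>0$ be arbitrary. For $\alpha,\eta\in(0,1)$, let $\mu_{\alpha,\eta}=(1-\eta)\delta_1+\eta\delta_\alpha$. Its symbol satisfies
\[
\Phi_{\mu_{\alpha,\eta}}(s)-L=(s-L)\bigl(1-\eta M(s)\bigr),\qquad
M(s)=\frac{s-s^\alpha}{s-L}=1+\widehat m_\alpha(s),
\]
where $m_\alpha(t)=Le^{Lt}-\sum_{j\ge0}L^jt^{j-\alpha}/\Gamma(j+1-\alpha)$.

Fix $c>L$. Then $e^{-ct}m_\alpha(t)$ is integrable on $(0,\infty)$. So $\mathcal Mg=g+m_\alpha*g$ is a bounded operator on the continuous functions with finite norm $\sup_{t\ge0}e^{-ct}|g(t)|$. For small $\eta$, comparing Laplace transforms gives
\[
G_{\mu_{\alpha,\eta}}=1+\sum_{n\ge0}\eta^n\mathcal M^n(e_L-1).
\]
The coefficient of $\eta$ has transform $L(s-s^\alpha)\widehat A_*(s)$. For fixed $\alpha$ and $T$, it follows that
\[
G_{\mu_{\alpha,\eta}}(T)=e^{LT}+\eta LQ(\alpha)+O(\eta^2),\qquad
Q(\alpha)=Te^{LT}-\sum_{k\ge2}\frac{(k-1)L^{k-2}T^{k-\alpha}}{\Gamma(k+1-\alpha)}.
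\]
The function $Q$ is smooth near $0$, and $Q'(0)=U(T)$ by \eqref{eq:U}. If (i) fails, then $U(T)<0$, so there are $0<\alpha<\alpha'<1$ with $Q(\alpha)>Q(\alpha')$. For small $\eta$ we get $G_{\mu_{\alpha,\eta}}(T)>G_{\mu_{\alpha',\eta}}(T)$, although $\mu_{\alpha,\eta}\preceq\mu_{\alpha',\eta}$. Thus (iii) fails.

\medskip
\noindent\textbf{Bounds on the Threshold:} The inequality $T_1(L)<T_2(L)$ was noted after \eqref{eq:T2}. Let $L<1$, $z=LT$, and let $J$ be Poisson with mean $z$. Two decreasing functions of $J$ are positively correlated, so \eqref{eq:U} gives
\[
U(T)=T^2e^z\,\E\frac{\ln T-\psi(J+3)}{J+2}
\ge T^2e^z\,\E\Bigl[\frac1{J+2}\Bigr]\bigl(\ln T-\E\psi(J+3)\bigr).
\]
By Jensen's inequality, $\E\psi(J+3)<\ln(z+3)$. Hence $U(T)>0$ whenever $T\ge LT+3$, and $T_2(L)<3/(1-L)$. For $L\le1/2$ this bound is at most $4+1/(1-L)$.

For $L\ge1/2$, put $\ell=\ln(1/L)>1-L$. Inserting $H(y)<1/y$ in \eqref{eq:Uint} gives
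\[
L^2U(T)>\ell\bigl((z-1)e^z+1\bigr)-(e^z-1)>e^z\bigl(\ell(z-1)-1\bigr).
\]
Therefore $LT_2(L)<1+1/\ell$, and
\[
T_2(L)<\frac1L\Bigl(1+\frac1{1-L}\Bigr)=\frac2L+\frac1{1-L}\le4+\frac1{1-L}.
\]
This proves \eqref{eq:T2bounds}. \qed

\end{document}
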